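\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}

\title{A note on the sample size in blinded continuous monitoring:
short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In blinded continuous monitoring, a two-arm trial recruits until the variance
of the pooled outcomes is small relative to the number of patients.
\citet{XF} stated moment bounds for the resulting sample size and described
its behavior in two limiting situations. We give short proofs of these
results. A symmetry argument at a last crossing time yields one inequality
that is stronger than both moment bounds, without Wald's identity or
truncation. One identity for the sample size then covers both limiting
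situations. We also correct a monotonicity statement that does not hold as
written.
\end{abstract}

\section{Introduction}

Consider a two-arm trial whose outcomes arrive in pairs $(X_i,Y_i)$,
$i\geq1$. All outcomes are independent, with $X_i\sim N(\mu_1,\sigma^2)$,
$Y_i\sim N(\mu_2,\sigma^2)$ and $0<\sigma<\infty$. For known $\sigma$, a
one-sided test with level $\alpha$ and power $1-\beta$ at the difference
$\delta_a$ calls for $n_{req}=v\sigma^2$ pairs, where
$v=2(\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta))^2/\delta_a^2$. Below, $v$ may be
any positive number.

When $\sigma$ is unknown and the treatment labels are concealed, one can pool
the first $n$ pairs into a sample $Z_1,\dots,Z_{2n}$ with mean $\bar Z_n$ and
compute
\[
\hat\sigma^2_{n,blind}=\frac1{2n-1}\sum_{i=1}^{2n}(Z_i-\bar Z_n)^2 .
\]
Starting from $n_1\geq2$ pairs, the procedure of \citet{FM} stops at
\begin{equation}\label{rule}
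N_b=\min\{n\geq n_1:\ \hat\sigma^2_{n,blind}\leq n/v\}.
\end{equation}
Pooling inflates the variance, so the natural benchmark for $N_b$ is
\[
c=n_{req}(1+\theta^2),\qquad\text{where}\quad
\theta=\frac{\mu_1-\mu_2}{2\sigma}.
\]

Rules of this kind with a consistent variance estimator are classical.
\citet{CR} obtained their first-order asymptotics by comparing the stopping
condition at the last two steps. \citet{Simons} bounded the expected sample
size by means of a last crossing time and a reverse martingale, and
\citet{BM} proved asymptotic normality of the stopping time. For the blinded
rule (\ref{rule}), \citet{FM} reported simulations, and \citet{XF} gave the
only theoretical treatment that we know. The later papers of \citet{MHF} and
\citet{XLF} concern blinded re-estimation from an internal pilot study.

\citet{XF} derive their moment bounds by applying Wald's identity to a sum of
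$N_b-1$ terms. Since the event $\{N_b-1=n\}$ involves pair $n+1$, this index
is not a stopping time, and that step is not justified. They then handle
$\sigma\to\infty$ and $v\to\infty$ separately, through noncentral chi-squared
variables whose degrees of freedom and noncentrality are random.

This note reaches their conclusions by a shorter route. For the moments, we
borrow the last crossing time from \citet{Simons}. The additional idea is to
compare its square with the product of two independent increments of the sum
of squares, a product whose mean is exactly $c^2$. For the limits, we write
$N_b-c$, up to a bounded term, using three sample means of variables that do
not depend on the parameters. The strong law and Anscombe's theorem for
i.i.d.\ sums then apply directly in both situations.

Section~\ref{sec-main} states the results and relates them to those of
\citet{XF}. Section~\ref{sec-end} contains some closing comments. The proofs
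follow in the supplementary material.

\section{Main results}\label{sec-main}

Throughout, $n_1\geq2$ is fixed. We begin with the finite-sample bounds.

\begin{theorem}\label{th-mom}
The sample size $N_b$ is almost surely finite, and
\begin{equation}\label{main}
\E\{(N_b-n_1)^2\}\leq c^2 .
\end{equation}
In particular, $\E(N_b)\leq n_1+c$ and $\E(N_b^2)\leq(n_1+c)^2$.
\end{theorem}

Finiteness and the last two bounds make up Theorem~1 of \citet{XF}. The next
result, their Theorem~2, says that stopping far too early is rare.

\begin{theorem}\label{th-tail}
For each $\varepsilon\in(0,1)$ there is a constant $C$, depending only on
$\varepsilon$ and $n_1$, such that
$\PP(N_b\leq\varepsilon n_{req})\leq C\,n_{req}^{-(n_1-1)}$.
\end{theorem}

Almost sure limits in $\sigma$ require a common probability space. We use the
usual one,
\[
X_i=\mu_1+\sigma x_i,\qquad Y_i=\mu_2+\sigma y_i,
\]
where the $x_i$ and $y_i$ are independent standard normal variables that stay
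the same as the parameters change.

\begin{theorem}\label{th-lim}
Let the parameters vary so that $n_{req}\to\infty$ and
$\theta\to\theta_0\in\mathbb R$. Then

(i) $N_b\to\infty$ almost surely, and $\E(N_b)\to\infty$;

(ii) $N_b/n_{req}\to1+\theta_0^2$ almost surely;

(iii) $\E(N_b/n_{req})\to1+\theta_0^2$;

(iv) $\E(N_b^2/n_{req}^2)\to(1+\theta_0^2)^2$;

(v) $\displaystyle\frac{N_b-c}{\sqrt{n_{req}}}\overset{d}{\to}
N\Big(0,\frac{1+2\theta_0^2}{1+\theta_0^2}\Big)$.
\end{theorem}

If $\sigma\to\infty$ with the other parameters fixed, then $\theta_0=0$, and
$c-n_{req}=v(\mu_1-\mu_2)^2/4$ is constant. Hence $c$ may be replaced by
$n_{req}$ in (v), and we obtain all the limits in Theorem~3 of \citet{XF}. If
instead $v\to\infty$, then $\theta_0=\theta$, and the variance in (v) equals
\[
\frac{4\sigma^2+2(\mu_1-\mu_2)^2}{4\sigma^2+(\mu_1-\mu_2)^2}.
\]
This gives all the limits in their Theorem~4.

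Those two theorems also assert that $N_b$ is non-decreasing in $\sigma$ and in
$v$, respectively. For $v$ this is immediate from (\ref{rule}), because
raising $v$ lowers the threshold and leaves the estimator unchanged. For
$\sigma$ it is false in general, whatever probability space is used. It does
hold if $\mu_1=\mu_2$, and in all cases it holds beyond an almost surely
finite value of $\sigma$. The remark at the end of the supplementary material
proves these three claims.

\section{Concluding remarks}\label{sec-end}

Every assertion in Theorems~1--4 of \citet{XF} is thus established, with the
monotonicity in $\sigma$ in corrected form. Normality enters the proof of
(\ref{main}) only through the log-concavity of the density of one pair's
contribution to the sum of squares. By Theorem~\ref{th-lim}, the bound $c^2$
in (\ref{main}) cannot be replaced by a smaller multiple of $c^2$.

\section*{Supplementary material}

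Write $N=N_b$, $m=n_1$ and $a=n_{req}$. The variables
\[
U_i=x_i-y_i,\qquad V_i=\frac{x_i^2+y_i^2}{2}-1,\qquad W_i=\frac{x_i+y_i}{2}
\]
have mean zero and do not depend on the parameters. Bars denote sample means.
Put
\[
\xi_i=\frac a2\{(x_i+\theta)^2+(y_i-\theta)^2\}=c+a(\theta U_i+V_i),
\qquad S_n=\xi_1+\dots+\xi_n .
\]
The $\xi_i$ are i.i.d.\ with mean $c$. Expanding the pooled sum of squares
about $(\mu_1+\mu_2)/2$ gives
\begin{equation}\label{T}
T_n:=\frac v2\sum_{i=1}^{2n}(Z_i-\bar Z_n)^2=S_n-an\bar W_n^2 ,
\end{equation}
and $N$ is the first $n\geq m$ with $T_n\leq n(n-\frac12)$. We need one lemma.

\begin{lemma}\label{lem}
Let $\G_n$ be the $\sigma$-field generated by $S_n,S_{n+1},\dots$. For
$n\geq2$,
\[
S_n^2\leq n(n+1)\,\E(\xi_1\xi_2\mid\G_n).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem}.}
The variable $2\xi_1/a$ is noncentral chi-squared with two degrees of freedom,
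so the density $f$ of $\xi_1$ is log-concave \citep{Karlin,Yu}.\footnote{For a
direct check, $\xi_1/a$ has density $e^{-\theta^2-t}g(\theta^2t)$ on $t>0$,
where $g(u)=\sum_{k\geq0}u^k/(k!)^2$. If $\PP(K=k)$ is proportional to
$u^k/(k!)^2$, then $(\log g)'(u)=\E\{1/(K+1)\}$ and
$(\log g)''(u)=u^{-1}\mathrm{Cov}(K,1/(K+1))\leq0$.}
Given $\G_2$, with $S_2=s$, the difference $\xi_1-\xi_2$ has a density on
$(-s,s)$ proportional to $f(\frac{s+t}2)f(\frac{s-t}2)$. This function of $t$
is even and log-concave, hence non-increasing in $|t|$. The conditional second
moment of $\xi_1-\xi_2$ is therefore at most $s^2/3$, the value for the
uniform distribution. Thus
\[
0\leq\E\{(\xi_1+\xi_2)^2-3(\xi_1-\xi_2)^2\mid\G_2\}
=2\,\E(4\xi_1\xi_2-\xi_1^2-\xi_2^2\mid\G_2).
\]
Now $\G_n\subset\G_2$, and $\xi_1,\dots,\xi_n$ are exchangeable given $\G_n$.
Hence $\E(\xi_1^2\mid\G_n)\leq2\,\E(\xi_1\xi_2\mid\G_n)$, and
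\[
S_n^2=n\,\E(\xi_1^2\mid\G_n)+n(n-1)\,\E(\xi_1\xi_2\mid\G_n)
\leq n(n+1)\,\E(\xi_1\xi_2\mid\G_n). \tag*{$\square$}
\]

\medskip
\noindent\textbf{Proof of Theorem \ref{th-mom}.}
Let $M$ be the last $n\geq2$ with $S_n>n(n-\frac12)$, and let $M=1$ if there
is no such $n$. Since $S_n/n\to c$, the variable $M$ is almost surely finite.
Since $T_n\leq S_n$, we have $N\leq\max(m,M+1)$, and so
$0\leq N-m\leq M-1$.

For $n\geq2$, the event $\{M=n\}$ belongs to $\G_n$. On this event,
Lemma~\ref{lem} gives
\[
\E(\xi_1\xi_2\mid\G_n)\geq\frac{n^2}{n+1}\cdot\frac{(n-\frac12)^2}{n}
\geq(n-1)^2,
\]
because each factor is at least $n-1$. Therefore
\[
\E\{(N-m)^2\}\leq\sum_{n\geq2}(n-1)^2\,\PP(M=n)
\leq\sum_{n\geq2}\E(\xi_1\xi_2\,\mathbb I_{M=n})\leq\E(\xi_1\xi_2)=c^2 .
\]
The triangle inequality in $L^2$ now yields
$\E(N)\leq\{\E(N^2)\}^{1/2}\leq m+c$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th-tail}.}
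We use a Chernoff bound, as \citet{XF} do following \citet{GMS}, but apply it
to the within-group sum of squares. This is at most the pooled sum of squares,
so
\begin{equation}\label{within}
T_n\geq a\Gamma_n,\qquad
\Gamma_n=\frac12\sum_{i=1}^n\{(x_i-\bar x_n)^2+(y_i-\bar y_n)^2\}.
\end{equation}
As $2\Gamma_n\sim\chi^2_{2n-2}$, we have
$\E(e^{-t\Gamma_n})=(1+t)^{-(n-1)}$ for $t>0$. Let $m\leq n\leq\varepsilon a$
and $z=n/a$. Then $ze^{1-z}\leq\eta:=\varepsilon e^{1-\varepsilon}<1$, and
Markov's inequality with $t=1/z-1$ gives
\[
\PP(N=n)\leq\PP(\Gamma_n\leq nz)\leq e^{n(1-z)}z^{n-1}
\leq e^m(n/a)^{m-1}\eta^{n-m}.
\]
Summing over $n$ proves the claim with
$C=e^m\sum_{n\geq m}n^{m-1}\eta^{n-m}<\infty$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th-lim}.}
The sequence $T_n=\frac v2\min_t\sum_{i\leq2n}(Z_i-t)^2$ is non-decreasing.
If $N>m$, comparing the last two steps therefore gives
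\[
N^2\geq T_N\geq T_{N-1}>(N-1)(N-\tfrac32)>N(N-3).
\]
If $N=m$, then $0\leq T_N\leq N^2$. In either case $R=N-T_N/N$ lies in
$[0,m+1]$, and (\ref{T}) becomes
\begin{equation}\label{key}
N-c=a\,(\theta\bar U_N+\bar V_N-\bar W_N^2)+R .
\end{equation}

(i)--(iv) Almost surely, $\Gamma_2>0$ and $\bar U_n,\bar V_n,\bar W_n\to0$.
This event does not depend on the parameters. On it, (\ref{within}) gives
$N^2\geq T_N\geq T_2\geq a\Gamma_2\to\infty$, and dividing (\ref{key}) by $a$
shows that $N/a\to\rho:=1+\theta_0^2$. For $k=1,2$, Fatou's lemma and
Theorem~\ref{th-mom} give
\[
\rho^k\leq\liminf\E\{(N/a)^k\}\leq\limsup\E\{(N/a)^k\}
\leq\lim\Big(\frac{m+c}{a}\Big)^k=\rho^k .
\]
In particular, $\E(N)\to\infty$.

(v) We use Anscombe's theorem in the following form
\citep[Section~1.3]{Gut}. Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ with mean
zero and variance $\tau^2\in(0,\infty)$. If positive integer-valued random
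variables $N$ satisfy $N/a\to\rho\in(0,\infty)$ in probability as
$a\to\infty$, then $\sqrt a\,\bar\zeta_N$ converges in distribution to the
centered normal law with variance $\tau^2/\rho$.

Taking $\zeta_i=U_i$ and $\zeta_i=W_i$ shows that $\sqrt a\,\bar U_N$ and
$\sqrt a\,\bar W_N$ are bounded in probability. Hence, by (\ref{key}),
\[
\frac{N-c}{\sqrt a}=\sqrt a\,(\theta_0\bar U_N+\bar V_N)+o_{\PP}(1).
\]
The variables $U_i$ and $V_i$ have variances $2$ and $1$. They are
uncorrelated, since $U_i$ is odd and $V_i$ is even in $(x_i,y_i)$. Taking
$\zeta_i=\theta_0U_i+V_i$, with $\tau^2=1+2\theta_0^2$, proves (v).
\hfill$\square$

\bigskip
\noindent\textbf{Remark (monotonicity in $\sigma$).}
Put $\delta=\mu_1-\mu_2$ and $B_n=1+\bar V_n-\bar W_n^2$. By (\ref{T}),
\[
\frac{T_n}{nv}=\frac{\delta^2}4+\frac{\delta\bar U_n}2\,\sigma+B_n\sigma^2 .
\]
Suppose that $v\delta^2/4>m-\frac12$. As $\sigma\to0$, we have
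$T_m\to mv\delta^2/4>m(m-\frac12)$, so $\PP(N=m)\to0$. On the other hand,
$\PP(N=m)>0$ for every $\sigma>0$, because the first $2m$ outcomes fall in any
given short interval with positive probability. So $\PP(N=m)$ is not
non-increasing in $\sigma$, and no coupling makes $N$ non-decreasing in
$\sigma$ on all of $(0,\infty)$.

For arbitrary $v$ and $\delta$, note that $B_n$ is the empirical variance of
$x_1,y_1,\dots,x_n,y_n$. Almost surely, all $B_n$ are positive, $B_n\to1$ and
$\bar U_n\to0$, so $\sigma_0=\sup_{n\geq m}|\delta\bar U_n|/(4B_n)$ is finite.
For $\sigma>\sigma_0$, every $T_n$ with $n\geq m$ is increasing in $\sigma$,
and hence $N$ is non-decreasing. If $\mu_1=\mu_2$, then $\sigma_0=0$.

\end{document}
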